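\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CN}{\mathcal{CN}}

\begin{document}

\title{Covert Communication Under Faded Gaussian Interference: When Memory Breaks the Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider covert communication when the additive noise is thermal noise plus a Gaussian interferer seen through stationary Rician or Rayleigh fading with an even spectral density. The receiver and the eavesdropper observe the same output and know the law of the noise, and a secret key is available. We determine the order of the covert message length for all such fading whose covariance decays at least polynomially and whose spectral density is $O(\omega^{-2})$. If every partial correlation of the fading is nonnegative, the order is the standard deviation of the total fading power, which can be $n^{\theta}$ for any $\theta\in[1/2,1)$. If a single partial correlation is negative, the order is $\sqrt n$. In the first case, when the fading has a specular component and a nonsummable covariance, we also find the constant: at vanishing error probability the message length is asymptotic to $\sqrt{2\Delta V_n}$, where $\Delta$ is the divergence budget and $V_n$ is the variance of the log-density of the noise block.
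\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n covert} communication, a transmitter tries to reach a receiver in such a way that an eavesdropper cannot tell the transmission from silence. Over additive white Gaussian noise (AWGN), only on the order of $\sqrt n$ nats can be sent like this in $n$ channel uses \cite{bash}. This \emph{square-root law} was extended to discrete memoryless channels, and the constants in front of $\sqrt n$ were found, in \cite{che,wwz,bloch}.

Bouette, Luzzi, and Wang studied more general additive noise, with one output shared by the receiver and the eavesdropper. For memoryless noise satisfying integrability conditions, they showed that the message length is, to first order, at most
\begin{equation}\label{eq:blw}
\sqrt{2\Delta V_n},
\end{equation}
where $\Delta$ is the permitted Kullback--Leibler divergence and $V_n$ is the \emph{varentropy}, the variance of the log-density of the noise block \cite{blw}. They achieved this bound for regular noise whose tilted versions can be produced by adding an independent input. For Gaussian noise, they showed that memory changes nothing \cite{blw2}. That argument covers invertible linear images of memoryless noise, but no other non-Gaussian noise with memory.

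There is reason to expect different behavior from such noise. The square-root law fails when the eavesdropper is unsure of the noise power \cite{lee,he}, and a jammer received through a fixed number of fading blocks creates this uncertainty \cite{sobers}. These models are not ergodic. (Fading of the transmitter's own signal \cite{tsb,ramtin} is a separate question.) Suppose instead that the interferer fades ergodically, but with long memory. The received energy can still fluctuate by much more than $\sqrt n$, so an energy detector misses signals that the square-root law would forbid. The question is whether such signals can be hidden from \emph{every} detector.

We answer this question for a Gaussian interferer under stationary Rician or Rayleigh fading with an even spectral density. Let $R_n$ be the standard deviation of the total fading power in a block. Call the fading \emph{totally positive} if its inverse covariance matrices have no positive entry off the diagonal. We prove the following.
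\begin{enumerate}
\item If the fading is totally positive, the covert message length is $\Theta(R_n)$. Every order $n^\theta$ with $1/2\le\theta<1$ occurs.
\item If in addition the fading has a specular component and a nonsummable covariance, then \eqref{eq:blw} is exact to first order at vanishing error probability, although now $V_n/n\to\infty$.
\item If the fading is not totally positive, its covariance decays at least polynomially, and its spectral density is $O(\omega^{-2})$, then the message length is $\Theta(\sqrt n)$, however large $R_n$ and $V_n$ are.
\end{enumerate}
Long memory alone is therefore not enough. For example, power-law fading can allow $n^{0.99}$ covert nats, while the average of two consecutive samples of the same fading allows only order $\sqrt n$. We also show that Clarke's isotropic-scattering model obeys the square-root law for Doppler frequencies up to $2.4$ radians per sample, even though its $R_n$ has order $\sqrt{n\ln n}$.

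Our transmitter takes its power profile from the occupation times of random walks on the time axis. The identities that make this input look like fading are classical. They are forms of the isomorphism theorems of Dynkin \cite{dynkin}, Eisenbaum \emph{et al.} \cite{ekmrs}, and Le Jan \cite{lejan}. The link between signs of the inverse covariance and infinite divisibility of Gaussian squares is due to \cite{griffiths,bapat,ek,mr}, and our variance estimates use the Hermite-rank method of \cite{taqqu,bm,arcones}. We add two ingredients. The first shows that, in the setting of 2), the log-density of the noise is asymptotically an affine function of its energy. The second is a family of detectors that ignore slow changes in the fading and that, in the setting of 3), expose every input of energy much larger than $\sqrt n$.

Section~\ref{sec:setup} defines the model, and Section~\ref{sec:general} gives general bounds. Section~\ref{sec:tight} proves 1) and 2), and Section~\ref{sec:srl} proves 3). Examples, key lengths, and open points follow in Sections~\ref{sec:examples}--\ref{sec:conclusion}.

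\section{Problem Setup}\label{sec:setup}

Logarithms are natural, $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence, and $\CN$ denotes a circularly-symmetric complex Gaussian law. We write $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix, $\|\cdot\|_1$ for the $\ell^1$ norm, and $\one$ for the all-one vector. Inequalities between vectors hold entrywise. A sequence of random variables is $O_P(r_n)$ if it is tight after division by $r_n$, and $o_P(r_n)$ if the quotient tends to zero in probability.

The channel is complex-valued:
\begin{equation}\label{eq:channel}
Y_i=X_i+Z_i,\qquad Z_i=H_iU_i+N_i,\qquad H_i=\mu+\phi_i .
\end{equation}
The interfering symbols $U_i$ are i.i.d.\ $\CN(0,1)$, the thermal noise $N_i$ is i.i.d.\ $\CN(0,\sigma^2)$ with $\sigma>0$, and $\mu\ge0$ is the specular component. The process $\{\phi_i\}_{i\in\mathbb Z}$ is stationary and circularly-symmetric Gaussian, with
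\begin{equation}
G(k)=\E[\phi_{i+k}\bar\phi_i]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\ii k\omega}S(\omega)\,\dd\omega,\qquad G(0)=1,
\end{equation}
where $S$ is even. The processes $U$, $N$, and $\phi$ are independent, and no terminal observes them. Note that $G$ is real and tends to zero, so the noise is mixing. For finite $F\subset\mathbb Z$, the matrix $G_F=(G(i-j))_{i,j\in F}$ is positive definite, and we put $M_F=G_F^{-1}$. For $F=\{1,\dots,n\}$ we write $G_n$ and $M_n$.

We use $X,Y,Z$ for blocks of length $n$. A code maps a uniform message in $\mathcal M$ and an independent uniform key in $\mathcal K$, both independent of the noise, to $X\in\mathbb C^n$. The receiver decodes from $Y$ and the key. The eavesdropper knows the code and sees $Y$, but does not have the key. We require
\begin{equation}\label{eq:covert}
D(P_Y\|P_Z)\le\Delta .
\end{equation}
As in \cite{blw}, $A_n(\Delta,\epsilon)$ is the largest $\ln|\mathcal M|$ among codes that satisfy \eqref{eq:covert} and have average error probability at most $\epsilon$. Throughout, $\Delta>0$ and $\epsilon\in(0,1)$ are fixed, and implied constants may depend on them and on the channel. Any sequence of random inputs that are independent of the noise and satisfy \eqref{eq:covert} is called a \emph{covert input}.

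Let $p$ be the density of $Z$, and let $\ell_x(y)=p(y-x)/p(y)$. Define
\begin{equation}
V_n=\Var[\ln p(Z)],\qquad \Sigma_n=\one^{\mathsf T}G_n\one,\qquad
R_n^2=\Var\Big[\sum_{i=1}^n|H_i|^2\Big]=2\mu^2\Sigma_n+\tr(G_n^2).
\end{equation}
In particular $R_n^2\ge n$.

We shall use a standard Gaussian integral. Let $\lambda=(\lambda_k)_{k\in\mathbb Z}$ be nonnegative and supported in a finite set $F$, and let $\Lambda=\operatorname{diag}(\lambda_k)_{k\in F}$. For every complex sequence $m$,
\begin{align}
\E\exp\Big(-\sum_k\lambda_k|m_k+\phi_k|^2\Big)&=\frac{\exp(-m^*B_\lambda m)}{\det(I+G_F\Lambda)},\label{eq:laplace}\\
B_\lambda=\Lambda(I+G_F\Lambda)^{-1}&=M_F-M_F(M_F+\Lambda)^{-1}M_F.\label{eq:B}
\end{align}
The matrix $B_\lambda$ is real and symmetric. It vanishes outside the support of $\lambda$, and its entries do not depend on $F$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item Let the input be covert and let $T_n$ be functions on $\mathbb C^n$. If $T_n(Z)=O_P(1)$, then $T_n(Y)=O_P(1)$. The same holds for $o_P(1)$.
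\item For every $x\in\mathbb C^n$, $\E[\ell_x(Z)^2]\le e^{2\|x\|^2/\sigma^2}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Data processing gives, for every set $\mathcal E$,
\begin{equation}\label{eq:contig}
P_Y(\mathcal E)\le\frac{D(P_Y\|P_Z)+\ln2}{\ln(1/P_Z(\mathcal E))},
\end{equation}
which implies 1). Part 2) is an equality if the noise is thermal only, and adding independent interference cannot increase the $\chi^2$-divergence.
\end{IEEEproof}

\section{General Bounds on $A_n$}\label{sec:general}

The upper bound below is the one that an energy detector enforces. The next two sections decide which of the two bounds is tight.

\begin{theorem}\label{thm:general}
For the channel \eqref{eq:channel}, $A_n(\Delta,\epsilon)=\Omega(\sqrt n)$ and $A_n(\Delta,\epsilon)=O(R_n)$.
\end{theorem}

We prepare the proof with three lemmas, all of which are used again later.

\begin{lemma}\label{lem:converse}
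Let $r_n\to\infty$. If $\|X\|^2=O_P(r_n)$ for every covert input, then $A_n(\Delta,\epsilon)=O(r_n)$.
\end{lemma}
\begin{IEEEproof}
Take any sequence of codes satisfying \eqref{eq:covert} with error probability at most $\epsilon$. Choose $t$ such that $\PP\{\|X\|^2>tr_n\}\le(1-\epsilon)/2$ for large $n$. By Lemma~\ref{lem:basic} and the Cauchy--Schwarz inequality, a codeword with energy at most $tr_n$ and decoding set $\mathcal E$ is decoded correctly with probability at most $e^{tr_n/\sigma^2}\sqrt{P_Z(\mathcal E)}$. For each key the decoding sets are disjoint. Averaging gives $(1-\epsilon)/2\le e^{tr_n/\sigma^2}|\mathcal M|^{-1/2}$.
\end{IEEEproof}

The next lemma combines random coding with soft covering in the usual way \cite{hayashi,bloch}. Its proof is in Appendix~\ref{app:coding}.

\begin{lemma}\label{lem:coding}
For each $\Delta_0\in(0,\Delta)$ there are $\eta,\gamma>0$, depending only on $\Delta_0,\Delta,\epsilon$, with the following property. Suppose that a random input $X$, a jointly measurable family of sets $\mathcal E_x\subset\mathbb C^n$, and numbers $a\ge\gamma$ and $b>0$ satisfy
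\begin{equation}
D(P_Y\|P_Z)\le\Delta_0,\quad \PP\{\|X\|^2>b\}\le\eta,\quad \PP\{Y\notin\mathcal E_X\}\le\eta,\quad \sup_xP_Z(\mathcal E_x)\le e^{-a}.
\end{equation}
Then some code with $|\mathcal M|=\lfloor e^{a-\gamma}\rfloor$ and $|\mathcal K|=\lceil e^{2b/\sigma^2+2\gamma}\rceil$ satisfies \eqref{eq:covert} and has error probability at most $\epsilon$.
\end{lemma}

All our inputs are Gaussian with a random \emph{power profile} $W\in\mathbb R_+^n$:
\begin{equation}\label{eq:input}
X_i=\sqrt{W_i}\,\zeta_i,\qquad \zeta_i\text{ i.i.d. }\CN(0,1)\text{ and independent of }W.
\end{equation}
Given $H$ and $W$, the outputs are then independent, with
\begin{equation}\label{eq:condlaw}
Y_i\sim\CN(0,\sigma^2+|H_i|^2+W_i).
\end{equation}

\begin{lemma}\label{lem:profile}
Let $\Delta_0$ and $\eta$ be as in Lemma~\ref{lem:coding}, and let $r_n\to\infty$. Suppose that, for some $c>0$ and all large $n$, the input \eqref{eq:input} satisfies
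\begin{equation}
D(P_Y\|P_Z)\le\Delta_0,\qquad \E\sum_i(W_i+W_i^2)=O(r_n),\qquad \PP\{\|W\|_1<cr_n\}\le\eta/3 .
\end{equation}
Then $\|X\|^2=\|W\|_1+o_P(r_n)$, and $A_n(\Delta,\epsilon)=\Omega(r_n)$.
\end{lemma}
\begin{IEEEproof}
The first claim holds because $\E(\|X\|^2-\|W\|_1)^2=\E\sum_iW_i^2$. Put $s_i=\re(\bar x_iy_i)$ and
\begin{equation}
\mathcal E_x=\Big\{y\colon\ \theta\sum_is_i-\frac{\theta^2}2\sum_is_i^2\ge a\Big\}.
\end{equation}
The law of $Z$ is invariant under a sign change of any coordinate, and $\cosh u\le e^{u^2/2}$. Markov's inequality therefore gives $P_Z(\mathcal E_x)\le e^{-a}$.

At $(x,y)=(X,Y)$ we have $\sum_is_i=\|X\|^2+O_P(\sqrt{r_n})$ and $\E\sum_is_i^2\le\E\sum_i|X_i|^2|Y_i|^2=O(r_n)$. Hence there is a $c'$ such that, for large $n$ and with probability at least $1-\eta$, both $\sum_is_i\ge cr_n/2$ and $\sum_is_i^2\le c'r_n$. Apply Lemma~\ref{lem:coding} with $\theta=c/(2c')$, $a=c^2r_n/(8c')$, and $b=\E\|X\|^2/\eta$.
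\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
For the lower bound, take $W_i=\sigma^2\sqrt{2\Delta_0/n}$ for all $i$. By data processing, $D(P_Y\|P_Z)$ is at most its value under thermal noise alone, which is at most $nW_1^2/(2\sigma^4)=\Delta_0$. Lemma~\ref{lem:profile} applies with $r_n=\sqrt n$.

For the upper bound, the $Z_i$ are centered and uncorrelated, so
\begin{equation}\label{eq:energy}
\|Y\|^2-\|Z\|^2=\|X\|^2+\|X\|\,O_P(1).
\end{equation}
Conditioning on $H$ shows that $\Var\|Z\|^2=R_n^2+O(n)=O(R_n^2)$. By Lemma~\ref{lem:basic}, the left side of \eqref{eq:energy} is $O_P(R_n)$ for every covert input. Thus $\|X\|^2=O_P(R_n)$, and Lemma~\ref{lem:converse} applies.
\end{IEEEproof}

\section{Tightness of the Upper Bound}\label{sec:tight}

\begin{definition}
The fading is \emph{totally positive} if, for every $n$, all off-diagonal entries of $M_n$ are nonpositive.
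\end{definition}

Equivalently, all partial correlations are nonnegative. The name reflects the fact that the real part of $\phi$ then has densities that are multivariate totally positive of order two \cite{kr}.

\begin{theorem}\label{thm:order}
If the fading is totally positive, then $A_n(\Delta,\epsilon)=\Theta(R_n)$.
\end{theorem}

To state the exact result, let $\hat N_i=\E[N_i\mid Z_k,\,k\in\mathbb Z]$. For $\mu>0$ put
\begin{equation}\label{eq:beta}
\beta=\frac{\E[\bar U_0\hat N_0]}{\mu\sigma^2}.
\end{equation}
This number is real, because complex conjugation preserves the joint law of $(\phi,U,N)$.

\begin{theorem}\label{thm:exact}
Suppose that the fading is totally positive, $\mu>0$, and $\sum_kG(k)=\infty$. Then $\beta>0$, $V_n\sim2\beta^2\mu^2\Sigma_n$, and
\begin{equation}\label{eq:exact}
1\le\liminf_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{\sqrt{2\Delta V_n}}\le\limsup_{n\to\infty}\frac{A_n(\Delta,\epsilon)}{\sqrt{2\Delta V_n}}\le\frac1{1-\epsilon}.
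\end{equation}
\end{theorem}

We need two lemmas. The first collects the facts behind the isomorphism theorems \cite{dynkin,ekmrs,lejan}. We include its short proof.

\begin{lemma}\label{lem:paths}
If the fading is totally positive, then $G(k)\ge0$ for all $k$, and $M_n\one\ge0$. Moreover, there are finite measures $\nu_{ij}$ and a $\sigma$-finite measure $\nu$ on $\mathbb R_+^n\setminus\{0\}$ such that, for all $\lambda\in\mathbb R_+^n$ and $\kappa\in\mathbb R^n$,
\begin{align}
(G_n\kappa)^{\mathsf T}B_\lambda(G_n\kappa)&=\sum_{i,j}\kappa_i\kappa_j\int(1-e^{-\lambda\cdot w})\,\nu_{ij}(\dd w),\label{eq:paths}\\
\ln\det(I+G_n\Lambda)&=\int(1-e^{-\lambda\cdot w})\,\nu(\dd w).\label{eq:loops}
\end{align}
\end{lemma}
\begin{IEEEproof}
For $k\notin F$ and $M'=M_{F\cup\{k\}}$, block inversion gives
\begin{equation}\label{eq:schur}
(M_F)_{ij}=M'_{ij}-\frac{M'_{ik}M'_{kj}}{M'_{kk}},\qquad
\sum_{j\in F}(M_F)_{ij}G(j-k)=-\frac{M'_{ik}}{M'_{kk}}.
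\end{equation}
By the first identity and stationarity, every $M_F$ has nonpositive off-diagonal entries. The case $|F|=2$ gives $G\ge0$. By the second identity, $\sum_j(M_F)_{ij}G(j-k)\ge0$ for $k\notin F$, and this is trivially true for $k\in F$. Sum over $|k|\le K$, divide by $\sum_{|k|\le K}G(k)\ge1$, and let $K\to\infty$. Since $G$ tends to zero, the result is $M_F\one\ge0$.

Write $M=M_n$. After its diagonal is normalized, $M$ is the identity minus an entrywise nonnegative matrix. The latter has spectral radius below one, by positive definiteness and the Perron--Frobenius theorem. Hence
\begin{equation}\label{eq:neumann}
\big((M+\Lambda)^{-1}\big)_{ij}=\sum_{k\ge0}\ \sum_{i=i_0,\dots,i_k=j}\ \prod_{l=1}^k(-M_{i_{l-1}i_l})\prod_{l=0}^k\frac1{M_{i_li_l}+\lambda_{i_l}},
\end{equation}
where consecutive indices are distinct. Each term is the Laplace transform of a nonnegative measure on $\mathbb R_+^n\setminus\{0\}$. The sum is therefore $\int e^{-\lambda\cdot w}\nu_{ij}(\dd w)$ for a measure $\nu_{ij}$ of mass $G(i-j)$. Now \eqref{eq:paths} follows from \eqref{eq:B}. Finally,
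\begin{equation}
\ln\det(I+G_n\Lambda)=\int_0^\infty\big(\tr(M+sI)^{-1}-\tr(M+sI+\Lambda)^{-1}\big)\,\dd s,
\end{equation}
which gives \eqref{eq:loops} with $\nu(\dd w)=\sum_i\nu_{ii}(\dd w)/\|w\|_1$.
\end{IEEEproof}

The second lemma says that the log-density of the noise is, on the scale $R_n$, an affine function of the energy. It does not need total positivity.

\begin{lemma}\label{lem:affine}
Suppose that $\mu>0$, $G\ge0$, and $\sum_kG(k)=\infty$. Then
\begin{equation}\label{eq:scales}
n+\tr(G_n^2)=o(\Sigma_n),\qquad R_n^2\sim2\mu^2\Sigma_n,
\end{equation}
and $(\|Z\|^2-\E\|Z\|^2)/R_n$ differs from a standard Gaussian variable by $o(1)$ in $L^2$. Furthermore,
\begin{equation}\label{eq:affine}
\Var\big[-\ln p(Z)-\beta\|Z\|^2\big]=o(R_n^2).
\end{equation}
In particular, $V_n=(\beta^2+o(1))R_n^2$.
\end{lemma}
\begin{IEEEproof}
The relations \eqref{eq:scales} hold because $G$ is nonnegative, is not summable, and tends to zero. The centered energy is the Gaussian variable $2\mu\sum_i\re\phi_i$, of variance $2\mu^2\Sigma_n$, plus a term of variance $\tr(G_n^2)+O(n)$. This proves the second claim.

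For \eqref{eq:affine} we use the Gaussian Poincar\'e inequality: if $\xi$ is a real Gaussian vector with covariance matrix $K$ and $f$ is continuously differentiable, then $\Var f(\xi)\le\E[\nabla f(\xi)^{\mathsf T}K\nabla f(\xi)]$. Write a gradient with respect to the real and imaginary parts of a variable as one complex number. Since $p$ is a convolution with the density of the thermal noise, the gradient of $-\ln p(z)-\beta\|z\|^2$ with respect to $z_i$, evaluated at $Z$, is
\begin{equation}
s_i=\frac2{\sigma^2}\E[N_i\mid Z_1,\dots,Z_n]-2\beta Z_i .
\end{equation}
These variables are bounded in $L^4$, uniformly in $i$ and $n$. The gradients with respect to $N_i$, $U_i$, and $\phi_i$ are $s_i$, $\bar H_is_i$, and $g_i=\bar U_is_i$. The real and imaginary parts of $\phi$ are independent, each with covariance $G/2$. Thus
\begin{equation}\label{eq:poincare}
\Var\big[-\ln p(Z)-\beta\|Z\|^2\big]\le\frac12\sum_{i,j}G(i-j)\,\big|\E[\bar g_ig_j]\big|+O(n).
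\end{equation}

Let $g_i^\infty=\bar U_i(2\hat N_i/\sigma^2-2\beta Z_i)$. This is a stationary function of the mixing process $(\phi,U,N)$. Its mean is zero, by \eqref{eq:beta} and $\E[\bar U_iZ_i]=\mu$. Hence $\E[\bar g_i^\infty g_j^\infty]\to0$ as $|i-j|\to\infty$. For $r<i\le n-r$,
\begin{equation}
\big\|\E[N_i\mid Z_1,\dots,Z_n]-\hat N_i\big\|_{L^4}\le2\big\|\E[N_0\mid Z_{-r},\dots,Z_r]-\hat N_0\big\|_{L^4},
\end{equation}
and the right side tends to zero as $r\to\infty$, by martingale convergence. So $g_i$ is close to $g_i^\infty$ in $L^2$ away from the ends of the block.

Consequently, for each $\delta>0$, we have $|\E[\bar g_ig_j]|\le\delta$ for all but $O(n)$ pairs $(i,j)$, and the other terms are bounded. The right side of \eqref{eq:poincare} is then at most $\delta\Sigma_n+O(n)$. With \eqref{eq:scales}, this proves \eqref{eq:affine}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:order}]
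Only the lower bound is needed. If $G$ is summable, then $R_n=O(\sqrt n)$ and Theorem~\ref{thm:general} suffices. Assume that it is not. Fix $\Delta_0\in(0,\Delta)$ and the corresponding $\eta$. We construct profiles that satisfy Lemma~\ref{lem:profile} with $r_n=R_n$.

\emph{Rician fading ($\mu>0$).} Put
\begin{equation}
t=\sqrt{\Delta_0/\Sigma_n},\qquad \kappa=\mu M_n\one,\qquad \kappa'=\kappa+t\one,\qquad m=G_n\kappa'=\mu\one+tG_n\one .
\end{equation}
By Lemma~\ref{lem:paths}, $\kappa'\ge\kappa\ge0$. We may therefore let $W$ be the sum of the points of a Poisson process with intensity $\sum_{i,j}(\kappa_i'\kappa_j'-\kappa_i\kappa_j)\nu_{ij}$. Comparing Laplace transforms through \eqref{eq:laplace} and \eqref{eq:paths}, we find
\begin{equation}\label{eq:iso}
\big(|H_i|^2+W_i\big)_{i\le n}\overset{\text{law}}=\big(|m_i+\phi_i|^2\big)_{i\le n}.
\end{equation}
By \eqref{eq:condlaw}, the output has the law of the noise with mean fading $m$ in place of $\mu\one$. Data processing gives
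\begin{equation}
D(P_Y\|P_Z)\le D\big(\CN(m,G_n)\,\|\,\CN(\mu\one,G_n)\big)=t^2\Sigma_n=\Delta_0 .
\end{equation}
Means and variances on the left of \eqref{eq:iso} add. We have $\one^{\mathsf T}G_n^{k+1}\one\le\|G_n\|^k\Sigma_n$, and $\|G_n\|=o(R_n)$ by \eqref{eq:scales}. Hence
\begin{align}
\E\|W\|_1&=2\mu t\Sigma_n+t^2\one^{\mathsf T}G_n^2\one=\big(\sqrt{2\Delta_0}+o(1)\big)R_n,\\
\Var\|W\|_1&=4\mu t\,\one^{\mathsf T}G_n^2\one+2t^2\one^{\mathsf T}G_n^3\one=o(R_n^2).
\end{align}
Also $\Var W_i=2\E W_i=2(m_i^2-\mu^2)$, and $0\le m_i-\mu\le t\sqrt{\Sigma_n}=\sqrt{\Delta_0}$ by the Cauchy--Schwarz inequality. Thus $\E\sum_iW_i^2=O(R_n)$. Lemma~\ref{lem:profile} applies, and it also shows that
\begin{equation}\label{eq:exactenergy}
\|X\|^2=\sqrt{2\Delta_0}\,R_n+o_P(R_n).
\end{equation}

\emph{Rayleigh fading ($\mu=0$).} By \eqref{eq:laplace} and \eqref{eq:loops}, $(|H_i|^2)_{i\le n}$ is distributed as the sum of the points of a Poisson process with intensity $\nu$. For $\delta>0$ let
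\begin{equation}
f(w)=1-e^{-\|w\|_1/(\delta R_n)},\qquad I_n=\int f^2\,\dd\nu,\qquad t=\sqrt{2\Delta_0/I_n}.
\end{equation}
Let $W$ be the sum of the points of an independent Poisson process with intensity $tf\nu$. By \eqref{eq:condlaw} and data processing, $D(P_Y\|P_Z)$ is at most the divergence between Poisson processes with intensities $(1+tf)\nu$ and $\nu$. That is,
\begin{equation}
D(P_Y\|P_Z)\le\int\big((1+tf)\ln(1+tf)-tf\big)\,\dd\nu\le\frac{t^2I_n}2=\Delta_0 .
\end{equation}

Let $u_1,\dots,u_n$ be the eigenvalues of $G_n/(\delta R_n)$, so that $\sum_ku_k^2=\delta^{-2}$. From $(1-e^{-u})^2=2(1-e^{-u})-(1-e^{-2u})$ and \eqref{eq:loops},
\begin{equation}\label{eq:In}
I_n=\sum_k\ln\Big(1+\frac{u_k^2}{1+2u_k}\Big)\ge\ln\Big(1+\frac1{\delta^2+2\delta}\Big).
\end{equation}
The sum of $f$ over the added points has mean $tI_n=\sqrt{2\Delta_0I_n}$, and its variance is at most its mean. By \eqref{eq:In} we can fix $\delta$ so that, for every $n$, this sum exceeds $1$ with probability at least $1-\eta/3$. On that event $\|W\|_1\ge\delta R_n$, because $f(w)\le\|w\|_1/(\delta R_n)$.

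The moments of $\nu$ are the joint cumulants of the $|\phi_i|^2$. In particular, $\int w_iw_j\,\dd\nu=G(i-j)^2$ and $\int w_i^2w_j\,\dd\nu=2G(i-j)^2$. With $v_i=t(G_n^2)_{ii}/(\delta R_n)$, it follows that $\E W_i\le v_i$ and $\Var W_i\le2v_i$. Here $\sum_iv_i=tR_n/\delta$, and $v_i\le t/\delta$ since $(G_n^2)_{ii}\le\|G_n\|\le R_n$. By \eqref{eq:In}, $t$ is bounded. Hence $\E\sum_i(W_i+W_i^2)=O(R_n)$, and Lemma~\ref{lem:profile} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
By \eqref{eq:affine}, the function $-\ln p(z)-\beta\|z\|^2$, suitably centered, is $o_P(R_n)$ at $z=Z$. By Lemma~\ref{lem:basic}, the same holds at $z=Y$. Combining this with \eqref{eq:energy} and $\|X\|^2=O_P(R_n)$, we obtain, for \emph{every} covert input,
\begin{equation}\label{eq:key}
\ln\ell_X(Y)=\ln p(Z)-\ln p(Y)=\beta\|X\|^2+o_P(R_n).
\end{equation}

For the converse, take optimal codes. By Theorem~\ref{thm:order}, $a^*=\limsup_nA_n(\Delta,\epsilon)/R_n$ is positive and finite. Pass to a subsequence along which $\ln|\mathcal M|/R_n\to a^*$ and $\|X\|^2/R_n$ converges in law to some $T\ge0$. For $0<a<a^*$, disjointness of the decoding sets gives
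\begin{equation}
\PP\{\text{decoding is correct and }\ln\ell_X(Y)\le aR_n\}\le e^{aR_n}/|\mathcal M|\to0 .
\end{equation}
By \eqref{eq:key}, $\PP\{\beta T\ge a\}\ge1-\epsilon$. Hence $\beta>0$ and $(1-\epsilon)a^*\le\beta\,\E T$. The asymptotics of $V_n$ now follow from Lemma~\ref{lem:affine}.

By that lemma and \eqref{eq:energy}, the statistic $(\|y\|^2-\E\|Z\|^2)/R_n$ converges in law to a standard Gaussian $\xi$ under $P_Z$, and to an independent sum $\xi+T$ under $P_Y$. Data processing and weak lower semicontinuity of the divergence give $D(P_{\xi+T}\|P_\xi)\le\Delta$. By the Donsker--Varadhan inequality, $s\,\E T\le\Delta+s^2/2$ for all $s>0$. So $\E T\le\sqrt{2\Delta}$, which proves the last inequality in \eqref{eq:exact}.

For the direct part, use the Rician input constructed above. Fix $\delta\in(0,1)$, and apply Lemma~\ref{lem:coding} with
\begin{equation}
a=(1-\delta)\beta\sqrt{2\Delta_0}\,R_n,\qquad b=2\sqrt{2\Delta}\,R_n,\qquad \mathcal E_x=\{y\colon\ell_x(y)\ge e^a\}.
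\end{equation}
Its hypotheses hold for large $n$, by Markov's inequality, \eqref{eq:exactenergy}, and \eqref{eq:key}. Letting $\delta\downarrow0$ and $\Delta_0\uparrow\Delta$ gives the first inequality in \eqref{eq:exact}.
\end{IEEEproof}

\section{Tightness of the Lower Bound}\label{sec:srl}

We now show that, without total positivity, the gain disappears completely.

\begin{assumption}\label{ass}
The fading satisfies:
\begin{enumerate}
\item $\sum_k|G(k)|^q<\infty$ for some integer $q\ge2$;
\item $\omega^2S(\omega)$ is bounded on $[-\pi,\pi]$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:srl}
If the fading satisfies Assumption~\ref{ass} and is not totally positive, then $A_n(\Delta,\epsilon)=\Theta(\sqrt n)$.
\end{theorem}

Thus, under Assumption~\ref{ass}, the square-root law fails if and only if the fading is totally positive and $R_n/\sqrt n$ is unbounded.

The idea is easiest to see when $G(1)<0$. The large fluctuations of the noise energy come from slow changes in the local mean of the fading. Raising $\mu^2$ by a small amount $u$ changes the covariance of $|H_0|^2$ and $|H_1|^2$ by $2uG(1)$. An independent power profile with mean $u$ changes it by at least $-u^2$. The eavesdropper can therefore distinguish the two sources of energy. The next proposition extends this observation to arbitrary inputs and to all partial correlations. For use in Section~\ref{sec:examples}, it allows several singular frequencies.

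\begin{proposition}\label{prop:alt}
Suppose that part 1) of Assumption~\ref{ass} holds, and that $\operatorname{dist}(\omega,\mathcal S)^2S(\omega)$ is bounded for some finite nonempty set $\mathcal S=-\mathcal S\subset\mathbb R/2\pi\mathbb Z$. Then at least one of the following is true.
\begin{enumerate}
\item[a)] Every covert input satisfies $\|X\|^2=O_P(\sqrt n)$.
\item[b)] There is a real linear combination $C(k)$ of the functions $\cos(k\omega)$, $\omega\in\mathcal S$, with $C(0)=1$, such that for every finite $F\subset\mathbb Z$ and all distinct $i,j\in F$,
\begin{equation}\label{eq:sign}
(M_F)_{ij}\,(M_FC_FM_F)_{ij}\le0,\qquad\text{where } C_F=(C(k-l))_{k,l\in F}.
\end{equation}
\end{enumerate}
\end{proposition}

Let $\tau$ be the shift, $(\tau^ty)_k=y_{t+k}$. For $a\in\mathbb C^{\mathcal S}$ put $v_k(a)=\sum_{\omega\in\mathcal S}a_\omega e^{\ii k\omega}$. A local statistic that is insensitive to these directions has only $\sqrt n$ fluctuations, as the following lemma shows. It is proved in Appendix~\ref{app:chaos}.

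\begin{lemma}\label{lem:chaos}
Under the hypotheses of Proposition~\ref{prop:alt}, let $f$ be a real continuous function of finitely many coordinates, of at most polynomial growth. If $\E f(\phi+v(a))=O(\|a\|^q)$ as $a\to0$, then $\E\big(\sum_{t=1}^nf(\tau^t\phi)\big)^2=O(n)$.
\end{lemma}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:alt}]
Throughout, $\lambda$ ranges over finitely supported nonnegative sequences.

\emph{Step 1: a compact set describing all inputs.} With independent uniform phases $\theta_k$, define
\begin{equation}
f_\lambda(y)=\E_\theta\exp\Big(2\ii\sum_k\sqrt{\lambda_k}\,\re(e^{\ii\theta_k}y_k)\Big).
\end{equation}
This function is real, Lipschitz, and bounded by $1$ in absolute value, and $1-f_\lambda(y)\le\sum_k\lambda_k|y_k|^2$. The Gaussian characteristic function gives
\begin{equation}\label{eq:cond}
\E[f_\lambda(Z+x)\mid H]=f_\lambda(x)\exp\Big(-\sum_k\lambda_k(\sigma^2+|H_k|^2)\Big).
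\end{equation}
For a finitely supported sequence $x\ne0$, let
\begin{equation}
\Psi_x(\lambda)=\frac1{\|x\|^2}\sum_{t\in\mathbb Z}\big(1-f_\lambda(\tau^tx)\big).
\end{equation}
Then $\Psi_x$ is invariant under shifts of $\lambda$, and
\begin{equation}\label{eq:growth}
0\le\Psi_x(\lambda)\le\|\lambda\|_1 .
\end{equation}
Writing $1-\cos u=|1-e^{\ii u}|^2/2$ and using the triangle inequality in $L^2$, we also get
\begin{equation}
\big|\sqrt{\Psi_x(\lambda)}-\sqrt{\Psi_x(\lambda')}\big|^2\le\sum_k\big(\sqrt{\lambda_k}-\sqrt{\lambda_k'}\big)^2 .
\end{equation}
The closure $\mathcal P$ of $\{\Psi_x\}$ under pointwise convergence is therefore compact and metrizable. Its elements are shift-invariant and satisfy \eqref{eq:growth}.

\emph{Step 2: an alternative.} Let $m=\mu\one+v(a)$, and define real polynomials in $a$ by
\begin{equation}
Q_*(a)=|m_0|^2-\mu^2,\qquad Q_\lambda(a)=m^*B_\lambda m-\mu^2\one^{\mathsf T}B_\lambda\one .
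\end{equation}
They vanish at $a=0$. For a real vector $c=(c_*,(c_\lambda)_\lambda)$ with finitely many nonzero entries, put
\begin{equation}
\Phi_c(a)=c_*Q_*(a)+\sum_\lambda c_\lambda\big(1-e^{-Q_\lambda(a)}\big),\qquad
\langle c,\Psi\rangle=c_*+\sum_\lambda c_\lambda\Psi(\lambda).
\end{equation}
Let $\mathcal T$ be the linear space of those $c$ for which $\Phi_c(a)=O(\|a\|^q)$ as $a\to0$. One possibility is that
\begin{equation}\label{eq:blind}
\text{some }\Psi\in\mathcal P\text{ satisfies }\langle c,\Psi\rangle=0\text{ for all }c\in\mathcal T.
\end{equation}
Otherwise the open sets $\{\Psi\colon|\langle c,\Psi\rangle|>1\}$, $c\in\mathcal T$, cover $\mathcal P$. There is then a finite $\mathcal T_0\subset\mathcal T$ with
\begin{equation}\label{eq:cover}
\max_{c\in\mathcal T_0}|\langle c,\Psi_x\rangle|>1\qquad\text{for all }x .
\end{equation}
We show that \eqref{eq:cover} implies a), and that \eqref{eq:blind} implies b).

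\emph{Step 3: the detectors.} Assume \eqref{eq:cover}. Let $[-r,r]$ contain the supports of all $\lambda$ used in $\mathcal T_0$. For $c\in\mathcal T_0$ and $y\in\mathbb C^n$, define
\begin{equation}
T_c(y)=c_*\big(\|y\|^2-\E\|Z\|^2\big)+\sum_\lambda c_\lambda\sum_{t=r+1}^{n-r}\Big(1-\frac{f_\lambda(\tau^ty)}{\E f_\lambda(Z)}\Big).
\end{equation}
Given $H$, the $Z_i$ are independent, so $\E\Var[T_c(Z)\mid H]=O(n)$. Apart from $2r$ boundary terms, $\E[T_c(Z)\mid H]$ is a sum of shifts of one local function $f(\phi)$. By \eqref{eq:cond} and \eqref{eq:laplace}, $\E f(\phi+v(a))=\Phi_c(a)$. Lemma~\ref{lem:chaos} gives $\E[T_c(Z)^2]=O(n)$. By Lemma~\ref{lem:basic}, every covert input then satisfies
\begin{equation}\label{eq:null}
T_c(Y)-T_c(Z)=O_P(\sqrt n).
\end{equation}

Now fix a nonzero $x\in\mathbb C^n$ and extend it by zeros. By \eqref{eq:cond},
\begin{equation}\label{eq:drift}
\E[T_c(Z+x)-T_c(Z)]=\|x\|^2\langle c,\Psi_x\rangle+O(1),
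\end{equation}
where the error comes from boundedly many bounded terms at the ends of the block. We claim that
\begin{equation}\label{eq:driftvar}
\Var[T_c(Z+x)-T_c(Z)]=o(\|x\|^4)\quad\text{as }\|x\|\to\infty,\text{ uniformly in }n.
\end{equation}
The energy term has variance $O(\|x\|^2)$. Consider the sum $\sum_t\big(f_\lambda(\tau^t(Z+x))-f_\lambda(\tau^tZ)\big)$. Its terms are $O(\sum_{|k|\le r}|x_{t+k}|)$ and are $2r$-dependent given $H$, so its conditional variance is $O(\|x\|^2)$. Its conditional mean is $-\sum_tw_te_t$, where
\begin{equation}
w_t=1-f_\lambda(\tau^tx)\in[0,2],\qquad e_t=\exp\Big(-\sum_k\lambda_k(\sigma^2+|H_{t+k}|^2)\Big).
\end{equation}
The process $e_t$ is bounded and stationary, and its covariance tends to zero. For each $\delta>0$, the variance of $\sum_tw_te_t$ is therefore at most $\delta(\sum_tw_t)^2+O(\sum_tw_t)$. Since $\sum_tw_t\le\|\lambda\|_1\|x\|^2$, the claim follows.

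By \eqref{eq:cover}, \eqref{eq:drift}, \eqref{eq:driftvar}, and Chebyshev's inequality,
\begin{equation}
\PP\Big\{\max_{c\in\mathcal T_0}|T_c(Z+x)-T_c(Z)|\ge\|x\|^2/2\Big\}\ge\frac12
\end{equation}
whenever $\|x\|$ exceeds a constant. As $X$ is independent of $Z$, this and \eqref{eq:null} prove a).

\emph{Step 4: the form of $\Psi$.} From now on let $\Psi$ be as in \eqref{eq:blind}. The space $\mathcal T$ is the common kernel of finitely many linear functionals of $c$, namely the Taylor coefficients of $\Phi_c$ of order less than $q$. So $c\mapsto\langle c,\Psi\rangle$ is a linear combination of them. In other words, there is a real linear combination $\mathcal D$ of derivatives at $a=0$, of order less than $q$, such that
\begin{equation}\label{eq:poly}
\mathcal DQ_*=1,\qquad \Psi(\lambda)=\mathcal D\big(1-e^{-Q_\lambda}\big)=\sum_{k=1}^{q-1}\frac{(-1)^{k-1}}{k!}\mathcal D\big(Q_\lambda^k\big).
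\end{equation}

Fix $\lambda$ and an integer $K\ge1$, and let $\lambda'=\sum_{l=1}^K\tau^{lt}\lambda$. Let $t\to\infty$ along a sequence on which $e^{\ii t\omega}\to1$ for all $\omega\in\mathcal S$. Such a sequence exists by Dirichlet's approximation theorem. Since $G$ tends to zero, $B_{\lambda'}$ becomes block diagonal with $K$ copies of $B_\lambda$, and the coefficients of $Q_{\lambda'}$ converge to those of $KQ_\lambda$. By \eqref{eq:growth} and \eqref{eq:poly},
\begin{equation}
0\le\sum_{k=1}^{q-1}\frac{(-1)^{k-1}}{k!}K^k\,\mathcal D\big(Q_\lambda^k\big)\le K\|\lambda\|_1 .
\end{equation}
This holds for every $K$, so the terms with $k\ge2$ vanish. Hence $\Psi(\lambda)=\mathcal DQ_\lambda$.

Next we average this identity over the shifts of $\lambda$. The Ces\`aro limit in $t$ of $\bar m_{k+t}m_{l+t}-\mu^2$ is $\sum_{\omega\in\mathcal S}P_\omega(a)e^{\ii(l-k)\omega}$, where $P_\omega(a)=|a_\omega|^2$ for $\omega\ne0$ and $P_0(a)=|\mu+a_0|^2-\mu^2$. Because $\Psi$ is shift-invariant and $B_\lambda$ is symmetric,
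\begin{equation}\label{eq:trace}
\Psi(\lambda)=\tr(C_FB_\lambda),\qquad C(k)=\sum_{\omega\in\mathcal S}(\mathcal DP_\omega)\cos(k\omega),
\end{equation}
for all $\lambda$ supported in $F$. If $\lambda\ne0$ is supported at $0$, then $\Psi(\lambda)=(B_\lambda)_{00}\mathcal DQ_*=(B_\lambda)_{00}>0$. So $C(0)=1$.

\emph{Step 5: the sign condition.} Fix $F$ and distinct $i,j\in F$. For $s\in\mathbb R_+^F$, let $\bar\Psi(s)=\E\Psi(\lambda)$, where the $\lambda_k$, $k\in F$, are independent exponential variables with means $s_k$. Then $\sqrt{\lambda_k}e^{\ii\theta_k}\sim\CN(0,s_k)$, so the same average of $\Psi_x$ is
\begin{equation}
\bar\Psi_x(s)=\frac1{\|x\|^2}\sum_t\Big(1-\prod_{k\in F}e^{-s_k|x_{t+k}|^2}\Big).
\end{equation}
The mixed second differences of this function in $(s_i,s_j)$ are nonpositive. By \eqref{eq:growth} and dominated convergence, so are those of $\bar\Psi$.

Write $M=M_F$ and $\Gamma=MC_FM$. By \eqref{eq:B} and \eqref{eq:trace}, $\Psi(\lambda)$ is a constant minus the bounded function $\tr(\Gamma(M+\Lambda)^{-1})$. Send $s_k\to\infty$ for all $k\ne i,j$. With $u=M_{ii}+\lambda_i$ and $w=M_{jj}+\lambda_j$, this trace becomes
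\begin{equation}
\frac{\Gamma_{ii}w+\Gamma_{jj}u-2\Gamma_{ij}M_{ij}}{uw-M_{ij}^2}.
\end{equation}
Take the mixed difference in which each of $s_i,s_j$ goes from a common value $s$ to $\infty$. This subtracts $\Gamma_{ii}/u+\Gamma_{jj}/w$ from the last expression, and yields
\begin{equation}\label{eq:mixed}
\E\left[\frac{-2\Gamma_{ij}M_{ij}+M_{ij}^2(\Gamma_{ii}/u+\Gamma_{jj}/w)}{uw-M_{ij}^2}\right]\ge0 .
\end{equation}
The denominator is comparable to $uw$, because $M$ is positive definite. As $s\to\infty$, we have $\E[1/u]\sim(\ln s)/s$ and $\E[1/u^2]=O(1/s)$, and likewise for $w$. So the factor multiplying $-2\Gamma_{ij}M_{ij}$ in \eqref{eq:mixed} has order $(\ln s)^2/s^2$, whereas the rest is $O((\ln s)/s^2)$. Therefore $\Gamma_{ij}M_{ij}\le0$, which is \eqref{eq:sign}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:srl}]
If $\sum_k|G(k)|<\infty$, then $R_n=O(\sqrt n)$ and Theorem~\ref{thm:general} applies. Assume that the sum diverges, and use Proposition~\ref{prop:alt} with $\mathcal S=\{0\}$. In case a), Lemma~\ref{lem:converse} and Theorem~\ref{thm:general} give the result. It remains to show that case b) forces total positivity.

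In case b) we have $C\equiv1$. With $\kappa=M_F\one$, condition \eqref{eq:sign} reads
\begin{equation}\label{eq:kappa}
\kappa_i\kappa_j(M_F)_{ij}\le0,\qquad i\ne j .
\end{equation}
We first show that no $\kappa_i$ is zero. For $k\notin F$, let $M'=M_{F\cup\{k\}}$ and $\kappa'=M'\one$. Then $\kappa_k'\to1$ as $k\to\infty$, and \eqref{eq:schur} gives $\kappa_i=\kappa_i'-M'_{ik}\kappa_k'/M'_{kk}$. If $\kappa_i=0$, then \eqref{eq:kappa} for $F\cup\{k\}$ becomes
\begin{equation}
0\ge\kappa_i'\kappa_k'M'_{ik}=(M'_{ik}\kappa_k')^2/M'_{kk}.
\end{equation}
So $M'_{ik}=0$ for all large $k$, and \eqref{eq:schur} gives $\sum_{j\in F}(M_F)_{ij}G(j-k)=0$ for those $k$. This is a nontrivial linear recurrence with constant coefficients. A solution that tends to zero decays exponentially, contrary to $\sum_k|G(k)|=\infty$.

Now let $E=\operatorname{diag}(\operatorname{sgn}\kappa_i)$. By \eqref{eq:kappa}, the positive definite matrix $EM_FE$ has nonpositive off-diagonal entries. Its inverse $EG_FE$ is therefore entrywise nonnegative, as in \eqref{eq:neumann}. Hence $E\one=(EG_FE)(E\kappa)\ge0$, so $E=I$. Thus $M_F$ has nonpositive off-diagonal entries for every $F$.
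\end{IEEEproof}

\begin{remark}
Theorems~\ref{thm:general}, \ref{thm:order}, and \ref{thm:srl} remain true, with the hypotheses and $R_n$ referring to the eavesdropper, if the receiver faces AWGN or any other noise of the form \eqref{eq:channel}. Indeed, Lemma~\ref{lem:converse} uses only part 2) of Lemma~\ref{lem:basic} for the receiver's noise. In Lemma~\ref{lem:profile}, the receiver's output is itself invariant in law under sign changes, so it lies in the set of a wrong codeword with probability at most $e^{-a}$.
\end{remark}

\section{Examples}\label{sec:examples}

\subsection{Mixtures of Gauss--Markov spectra}\label{ex:mix}

Let $G(k)=\E[\rho^{|k|}]$ for a random variable $\rho\in[0,1)$. This describes independent scattered components with different coherence times. Appendix~\ref{app:mix} shows that such fading is totally positive and satisfies part 2) of Assumption~\ref{ass}. If $-\ln\rho$ has the gamma distribution with shape $\alpha>0$ and scale $1$, then
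\begin{equation}\label{eq:power}
G(k)=(1+|k|)^{-\alpha}.
\end{equation}
For $\mu>0$ and $\alpha\le1$, Theorem~\ref{thm:exact} gives the message length at vanishing error probability:
\begin{equation}
\sqrt{2\Delta V_n}\sim
\begin{cases}
\beta\mu\sqrt{\dfrac{8\Delta}{(1-\alpha)(2-\alpha)}}\;n^{1-\alpha/2},&\alpha<1,\\[2ex]
\beta\mu\sqrt{8\Delta\,n\ln n},&\alpha=1.
\end{cases}
\end{equation}
For $\alpha>1$ the order is $\sqrt n$. For $\mu=0$, Theorem~\ref{thm:order} gives the orders $n^{1-\alpha}$, $\sqrt{n\ln n}$, and $\sqrt n$ when $\alpha<1/2$, $\alpha=1/2$, and $\alpha>1/2$, respectively.

\subsection{Smoothed power-law fading}\label{ex:smooth}

Start from \eqref{eq:power} with $\alpha<1$, and replace $\phi_i$ by $(\phi_i+\phi_{i+1})/\sqrt{2+2G(1)}$. The new covariance $\tilde G$ is positive and still of order $|k|^{-\alpha}$, and Assumption~\ref{ass} holds. However,
\begin{equation}
1-2\tilde G(1)+\tilde G(2)=\frac{G(3)-G(1)}{2+2G(1)}<0,
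\end{equation}
so $\tilde G(2)<\tilde G(1)^2$. The corner entry of the inverse $3\times3$ covariance matrix is then positive. By Theorem~\ref{thm:srl}, $A_n(\Delta,\epsilon)=\Theta(\sqrt n)$.

Here the varentropy can be misleading. Let $\hat U_0=\E[U_0\mid Z_k,\,k\in\mathbb Z]$. Conditioning also on $H$ shows that $\E|\hat U_0|^2\le(1+\mu^2)/\sigma^2$. For $\mu>0$ we get
\begin{equation}
\mu\sigma^2\beta=\mu-\E\big[\overline{\hat U_0}\,H_0U_0\big]\ge\mu-\frac{1+\mu^2}{\sigma}.
\end{equation}
So $\beta>0$ at least when $\sigma>\mu+1/\mu$. By Lemma~\ref{lem:affine}, \eqref{eq:blw} then has order $n^{1-\alpha/2}$, which exceeds the true message length by a power of $n$.

\subsection{Clarke's model}

Isotropic scattering gives $G(k)=J_0(\omega_{\mathrm D}k)$, where $J_0$ is the Bessel function and $\omega_{\mathrm D}$ is the Doppler frequency in radians per sample \cite{clarke}. Let $0<\omega_{\mathrm D}\le2.4$, which is below the first zero of $J_0$. The spectral density is $2(\omega_{\mathrm D}^2-\omega^2)^{-1/2}$ on $|\omega|<\omega_{\mathrm D}$ and zero elsewhere. We have $G(k)=O(|k|^{-1/2})$ and $R_n=\Theta(\sqrt{n\ln n})$.

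Proposition~\ref{prop:alt} applies with $q=3$ and $\mathcal S=\{\pm\omega_{\mathrm D}\}$. The only candidate in case b) is $C(k)=\cos(\omega_{\mathrm D}k)$. Let $g=G(1)\in(0,1)$. Since $g$ is an average of $\cos\omega$ over $|\omega|<\omega_{\mathrm D}$, we have $g>\cos\omega_{\mathrm D}$. For $F=\{0,1\}$, the left side of \eqref{eq:sign} is
\begin{equation}
\frac{g\,\big(2g-(1+g^2)\cos\omega_{\mathrm D}\big)}{(1-g^2)^3}>0 .
\end{equation}
So case a) holds, and $A_n(\Delta,\epsilon)=\Theta(\sqrt n)$ for every $\mu\ge0$.

\section{Bounds on the Key Length}\label{sec:key}

The gains above do not rely on an unusually long key.

\begin{proposition}
The lower bounds in Theorems~\ref{thm:general}--\ref{thm:srl} are attained by codes with $\ln|\mathcal K|=O(\ln|\mathcal M|)$.
\end{proposition}
\begin{IEEEproof}
Every use of Lemma~\ref{lem:coding} has $b=O(a)$. In Theorem~\ref{thm:exact}, $b$ does not depend on $\delta$ or $\Delta_0$. We let $\delta\downarrow0$ and $\Delta_0\uparrow\Delta$ slowly enough that the hypotheses of the lemma still hold and $\gamma=o(R_n)$.
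\end{IEEEproof}

\section{Concluding Remarks}\label{sec:conclusion}

In \cite{blw}, the ability to imitate a change in the noise by adding an independent input is a sufficient condition for attaining a constant. For faded interference satisfying Assumption~\ref{ass}, the corresponding property decides the order of growth. If the transmitter can imitate a slow change in the fading, the energy detector is optimal up to a constant factor. If not, other detectors restore the square-root law. An analysis that restricts the eavesdropper to energy detection can thus be wrong by a power of $n$, as in Section~\ref{ex:smooth}.

Some questions remain open. We have found the leading constant only under the hypotheses of Theorem~\ref{thm:exact}. The detectors of Section~\ref{sec:srl} come from a compactness argument, so the proof does not say how the constant in Theorem~\ref{thm:srl} grows as the fading approaches total positivity. For singularities away from zero frequency, Proposition~\ref{prop:alt} gives only a sufficient condition for the square-root law. We have not treated asymmetric Doppler spectra.

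\appendices

\section{Proof of Lemma~\ref{lem:coding}}\label{app:coding}

Let $\eta\le1/2$. Let $X'$ have the law of $X$ conditioned on $\|X\|^2\le b$, and let $Y'=X'+Z$. The average of the two conditional output divergences equals $D(P_Y\|P_Z)$ plus the mutual information between $Y$ and the indicator of this event. With $h_{\mathrm b}$ the binary entropy function, it follows that
\begin{equation}
D(P_{Y'}\|P_Z)\le\Delta_1:=\frac{\Delta_0+h_{\mathrm b}(\eta)}{1-\eta}.
\end{equation}
Also $\PP\{Y'\notin\mathcal E_{X'}\}\le2\eta$.

Draw $J=|\mathcal M||\mathcal K|$ codewords independently from the law of $X'$. Given the key, the decoder looks for a unique codeword $x$ such that the output lies in $\mathcal E_x$. The union of the sets of the wrong codewords is independent of the output and has $P_Z$-probability at most $e^{-\gamma}$. By \eqref{eq:contig}, the expected error probability is at most $2\eta+(\Delta_1+\ln2)/\gamma$.

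Let $\ell=\dd P_{Y'}/\dd P_Z$. Apply Jensen's inequality to the codewords that are not sent, and then use $\ln(1+u)\le\sqrt u$. The expected divergence of the code is at most
\begin{equation}
\E\ln\Big(\ell(Y')+\frac{\ell_{X'}(Y')}J\Big)\le\Delta_1+\E\sqrt{\frac{\ell_{X'}(Y')}{J\,\ell(Y')}}\le\Delta_1+\frac{e^{b/\sigma^2}}{\sqrt J}\le\Delta_1+e^{-\gamma}.
\end{equation}
The second step uses the Cauchy--Schwarz inequality, $\E[1/\ell(Y')]=1$, and part 2) of Lemma~\ref{lem:basic}.

Since $\Delta_0<\Delta$, we can choose $\eta$ small and $\gamma$ large so that
\begin{equation}
\frac{\Delta_1+e^{-\gamma}}\Delta+\frac{2\eta+(\Delta_1+\ln2)/\gamma}\epsilon\le1 .
\end{equation}
For some realization of the codebook, the divergence divided by $\Delta$ and the error probability divided by $\epsilon$ then sum to at most $1$. This code meets both constraints.

\section{Proof of Lemma~\ref{lem:chaos}}\label{app:chaos}

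Let $f$ depend on the coordinates in the finite set $F$, viewed as a nondegenerate real Gaussian vector. We use three standard facts about Wiener chaos \cite{janson}; for the third, see also \cite{arcones}.
\begin{enumerate}
\item The $k$th chaos component of $f$ is the Wick polynomial ${:}P_k(\phi){:}$, where $P_k$ is the homogeneous term of degree $k$ in the Taylor series of $v\mapsto\E f(\phi+v)$.
\item The $L^2$ norm of a sum of Wick products ${:}\xi_1\cdots\xi_k{:}$ is at most $\sqrt{k!}$ times the norm of the corresponding sum of tensors $\xi_1\otimes\cdots\otimes\xi_k$.
\item Let two jointly Gaussian vectors have largest canonical correlation $\varrho$. If a function of the first and a function of the second have no chaos components of order less than $q$, their correlation is at most $\varrho^q$ in absolute value.
\end{enumerate}

The largest canonical correlation between the windows $F$ and $F+t$ is $O(\max_{i,j\in F}|G(t+i-j)|)$. Its $q$th power is summable in $t$. By 3), the components of order at least $q$ together contribute $O(n)$ to the second moment.

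By hypothesis and 1), $P_0=0$, and for $1\le k<q$ the polynomial $P_k$ vanishes on the real subspace $\{v(a)|_F\colon a\in\mathbb C^{\mathcal S}\}$. In coordinates adapted to this subspace, $P_k$ is therefore a finite sum of products $\xi_1\cdots\xi_k$ of real linear forms, with $\xi_1$ vanishing on the subspace. Write $\xi_1=\re\sum_{j\in F}b_j\phi_j$. Then the trigonometric polynomial $b(\omega)=\sum_jb_je^{\ii j\omega}$ vanishes on $\mathcal S$. The process $\xi_1(\tau^t\phi)$ has spectral density $(|b(\omega)|^2+|b(-\omega)|^2)S(\omega)/4$, which is bounded by hypothesis.

Let $c_l$ be the covariance function of $\xi_l(\tau^t\phi)$. By 2),
\begin{equation}
\E\Big(\sum_{t=1}^n{:}\xi_1\cdots\xi_k{:}(\tau^t\phi)\Big)^2\le k!\sum_{t,t'=1}^n\ \prod_{l=1}^kc_l(t-t').
\end{equation}
The spectral density of $\prod_lc_l$ is the convolution of a bounded density with $k-1$ finite measures. It is therefore bounded, and the right side is $O(n)$. There are finitely many such products, so the lemma follows from the triangle inequality in $L^2$.

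\section{Total Positivity in Section~\ref{ex:mix}}\label{app:mix}

With $u=1-\cos\omega$, the spectral density is
\begin{equation}
S(\omega)=\E\left[\frac{1-\rho^2}{(1-\rho)^2+2\rho u}\right].
\end{equation}
The product $uS(\omega)$ increases with $u$ and is at most $2$ at $u=2$. This gives part 2) of Assumption~\ref{ass}.

As a function of $u>0$, the right side is a nonzero Stieltjes function. The reciprocal of such a function is a Bernstein function \cite[Theorem 7.3]{ssv}. That is,
\begin{equation}
\frac1{S(\omega)}=b_0+b_1u+\int_0^\infty(1-e^{-su})\,\Pi(\dd s)
\end{equation}
with $b_0,b_1\ge0$ and a nonnegative measure $\Pi$. The Fourier coefficients of $e^{s\cos\omega}$ are nonnegative. Hence the continuous nonnegative function $1/S$ has the form $b(1-\hat P)$, where $b>0$ and $\hat P(\omega)=\sum_{k\ne0}P(k)e^{\ii k\omega}$, with $P\ge0$ and $\sum_kP(k)\le1$.

Regard $P$ as a convolution operator. For $0<t<1$, the spectral density $S_t=1/(b(1-t\hat P))$ has covariance operator $b^{-1}(I-tP)^{-1}$. The inverse of its restriction to a finite set $F$ is the Schur complement
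\begin{equation}
b\Big(I-tP_{FF}-t^2P_{FF^c}\sum_{k\ge0}(tP_{F^cF^c})^kP_{F^cF}\Big),
\end{equation}
whose off-diagonal entries are nonpositive. Since $S_t\le S/t$, dominated convergence shows that this matrix tends to $M_F$ as $t\uparrow1$. So the fading is totally positive.

\end{document}
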